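# Coresets for Forests of Signals under Every Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A $(T,k)$-forest is a sum of $T$ decision trees with $k$ leaves each. Its loss to a $d$-dimensional signal of $N$ entries is the sum, over all entries, of a symmetric convex function $\phi$ of the prediction error. A coreset approximates the loss of *every* such forest up to a factor of $1\pm\varepsilon$. We ask whether a forest needs a larger coreset than one tree with the same total number $K=Tk$ of leaves.

The answer depends on the loss. For fixed $d$ and $k\ge4$, we determine the optimal size for every $\phi$, up to factors polylogarithmic in $N$. For $\phi(t)=|t|^p$ with $p\geq2$ it is $K/\varepsilon^p$, however the leaves are divided among the trees. For $1\le p\le2$ it is
$$\min\left\{K/\varepsilon^2,\ K^{1+(h-1)(1-p/2)}/\varepsilon^p\right\},\qquad h=\min\{T,d\}.$$
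Thus, for an image under the absolute loss and small $\varepsilon$, one tree costs $K/\varepsilon$ while two trees cost $K^{3/2}/\varepsilon$.

The lower bounds hold for arbitrary data structures. A single coreset attains all the upper bounds. It is computed in near-linear time from the signal and a space budget, without knowing $T$, $k$ or $\phi$.

## 1 Introduction

A decision tree cuts its domain recursively into axis-parallel boxes and predicts a constant on each. Random forests and boosting average or add many such trees. They are trained with the squared loss, but also with the absolute loss, the Huber loss and others.

**Why ask about forests?** A tree with $K$ leaves has about $K$ parameters and $K$ cells. A forest with $K$ leaves also has about $K$ parameters, but the overlay of its trees may have on the order of $K^d$ cells. It is not clear which of these numbers a summary of the data must pay for.

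### 1.1 Coresets

Jubran, Sanches, Newman and Feldman [1] introduced coresets for decision trees of *signals*, that is, datasets with a label at every point of a grid. For a matrix and the squared loss, they compute in $O(kN)$ time a data structure of size $(k\log N)^{O(1)}/\varepsilon^4$ that approximates the loss of every $k$-leaf tree.

Their experiments use forests, and they remark that a coreset for trees serves forests once $k$ is tuned. Approximating the loss of each tree separately does not give the loss of the combined prediction. One can instead take $k$ to be the number of cells in the overlay, but this may be wasteful. We determine the true cost.

### 1.2 Coresets for forests and general losses

Fix $d\ge1$. Let $A=[n_1]\times\cdots\times[n_d]$ and $N=|A|\geq2$. A *signal* is a set $D=\{(x,y(x))\mid x\in A\}$, where $y:A\to\mathbb R$.

**Definition 1 (Forest).** A *$k$-tree* is a function on $A$ that is constant on each box of a recursive axis-parallel binary partition of $A$ into at most $k$ boxes. A *$(T,k)$-forest* is a sum of $T$ $k$-trees. Throughout,
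$$K:=Tk,\qquad h:=\min\{T,d\},\qquad R:=K^h.$$

**Definition 2 (Loss function).** A *loss* is an even convex function $\phi:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$. It has *growth* $p\geq1$ if $\phi(\lambda t)\le\lambda^p\phi(t)$ for all $t$ and all $\lambda\ge1$. For $s:A\to\mathbb R$, let
$$\ell_\phi(D,s):=\sum_{x\in A}\phi\big(y(x)-s(x)\big).$$

**Definition 3 (Coreset).** A *$(T,k,\varepsilon)$-coreset* for $D$ and $\phi$ is a data structure from which $\ell_\phi(D,s)$ can be computed up to a factor of $1\pm\varepsilon$, for every $(T,k)$-forest $s$.

As in [1], a coreset comes with its own evaluation procedure. The following quantity turns out to be the best error attainable with size $m$.

**Definition 4 (Error profile).** For $M\ge1$ and $m\ge K$, let
$$\omega_\phi(M):=\sup_{\rho>0}\frac{\rho}{\phi^{-1}(M\phi(\rho))},\qquad \mathcal E_\phi(m):=\sup_{K\le q\le\min\{R,m\}}\sqrt{\frac Kq}\;\omega_\phi\!\left(\frac mq\right),$$
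where $\phi^{-1}$ is the inverse on $[0,\infty)$. Let $m_\phi(\varepsilon)$ be the least integer $m\ge K$ with $\mathcal E_\phi(m)\le\varepsilon$.

For example, $\phi(t)=|t|^p$ has $\omega_\phi(M)=M^{-1/p}$.

**Previous work.** The closest work is [1], which lists other losses and tensors as future work. Coresets for one-dimensional signals and the squared loss appear in [2].

Histogram sketches [3, 4] use wavelets and random projections. For $|t|^p$ with $p\le2$, stable sketches [5] with a union bound give size about $K/\varepsilon^2$, and we do not regard that branch of our upper bound as new. Such sketches do not go below $1/\varepsilon^2$. For $p>2$, linear sketches of the $\ell_p$ norm need size polynomial in $N$. Ta and Vu [6] recently gave nearly tight streaming bounds for choosing one split with additive error.

We know of no earlier bound that separates forests from trees. This leads to three questions. **(i):** Do forests need larger coresets? **(ii):** How does the size depend on the loss? **(iii):** Must the loss and the shape of the forest be known in advance?

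### 1.3 Our Contribution

**(i):** The optimal coreset size, $\min\{N,m_\phi(\varepsilon)\}$ up to polylogarithmic factors, for every loss of finite growth; see Corollary 10. Some values of $m_\phi(\varepsilon)$ are:

| Loss | One tree, $K$ leaves | $T$ trees, $K$ leaves in total |
|---|---|---|
| absolute | $K/\varepsilon$ | $\min\{K^{(h+1)/2}/\varepsilon,\ K/\varepsilon^2\}$ |
| $\lvert t\rvert^p$, $1\le p\le2$ | $K/\varepsilon^p$ | $\min\{K^{1+(h-1)(1-p/2)}/\varepsilon^p,\ K/\varepsilon^2\}$ |
| squared, Huber | $K/\varepsilon^2$ | $K/\varepsilon^2$ |
| $\lvert t\rvert^p$, $p\ge2$ | $K/\varepsilon^p$ | $K/\varepsilon^p$ |

For $p<2$ and small $\varepsilon$, each additional tree raises the exponent of $K$, until there are $d$ trees.

**(ii):** One near-linear-time construction that attains these bounds for all losses and all forest shapes simultaneously; see Theorem 8. Hence $T$, $k$ and $\phi$ can be tuned after the signal is discarded.

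**(iii):** A proof that losses without finite growth allow no compression; see Proposition 11.

**(iv):** The optimal size for classification by thresholded forests; see Corollary 12.

### 1.4 Technique: discrepancy meets finite differences

For the upper bound, we store a rough approximation $g$ of the signal and sample the difference between the losses to $y$ and to $g$. Sampling relative to a rough solution, and treating very distant queries separately, are familiar from clustering [7, 8].

A convex loss is a mixture of hinge functions, a fact also used for omniprediction [9]. Shifting a hinge amounts to adding a constant to the forest, so one sample that is good for one hinge serves every loss. We obtain this sample by low-discrepancy halving [10], using the self-balancing walk of Alweiss, Liu and Sawhney [11]. The number of cells bounds the variance of the discrepancy, and the number of parameters controls the union bound. The error therefore involves their geometric mean $\sqrt{KR}$.

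For the lower bound, we let $h$ groups of trees vary along $h$ different axes. Inclusion–exclusion over their losses reveals sums of labels over product sets, multiplied by an $h$-th finite difference of a function derived from $\phi$. For the squared loss this function is linear, so several trees reveal nothing extra. For a general loss, we use the doubling identity behind Marchaud's inequality [12]. It shows that either one tree already gives the bound, or a high-order difference is large at some scale.

### 1.5 Preliminaries

Let $L:=\log_2N+2$ and $t_+:=\max\{t,0\}$. Hidden constants, including those in exponents of $L$, depend only on $d$ and $p$. We write $\phi'$ for the right derivative. Growth $p$ implies $t\phi'(t)\le p\phi(t)$ for $t>0$.

Every $(T,k)$-forest is constant on each box of a partition of $A$ into at most $R$ boxes. Indeed, for $T\le d$, intersecting the leaves gives at most $k^T$ boxes. For $T>d$, extending all cuts gives a grid of at most $K^d$ boxes.

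Upper bounds count stored numbers and arithmetic operations, while lower bounds count bits. If the labels are polynomially bounded integer multiples of a common unit, as in all our hard instances, each stored number takes $O(L)$ bits.

**Lemma 5.** Let $\phi$ have growth $p$, and let $M,\lambda\ge1$ and $m\geq K$. Then:

1. $\lambda^{-1}\omega_\phi(M)\le\omega_\phi(\lambda M)\le\lambda^{-1/p}\omega_\phi(M)$.
2. $K/m\le\omega_\phi(m/K)\le\mathcal E_\phi(m)$.
3. $\mathcal E_\phi(\lambda m)\le\lambda^{-1/\max\{p,2\}}\,\mathcal E_\phi(m)$.

**Paper organization.** Sections 2 and 3 give the two parts of the coreset, and Section 4 combines them. Section 5 gives the lower bounds, and Section 6 concludes. Full proofs are in the appendix.

## 2 Bi-criteria Approximation

We need one rough approximation that competes with every forest under every loss. The next lemma is a variant of the universal wavelet representation of Guha and Harb [13] for $\ell_p$ norms.

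**Lemma 6.** Given $D$ and an integer $m\geq1$, one can compute in $O(N)$ time a linear combination $g$ of $O(mL^d)$ tensor Haar functions with the following property. For every loss $\phi$ of growth $p$ and every $(T,k)$-forest $s$ with $K\le m$,
$$\ell_\phi(D,g)\le L^{dp}\,\ell_\phi(D,s).$$

**Overview.** A forest has at most $2^dK$ nonzero Haar coefficients at each level. We keep the $2^dm$ largest coefficients of $y$ at each level. Within a level, this choice is optimal for all losses at once.

## 3 Balanced Sample

Let $P\subseteq A$ and $\rho>0$ satisfy $0<|y(x)-g(x)|\le\rho$ for all $x\in P$. Let $I_x$ be the interval between $g(x)$ and $y(x)$. Define the *ramps*
$$F_x^+(c):=\frac{|I_x\cap(c,\infty)|}{\rho},\qquad F_x^-(c):=\frac{|I_x\cap(-\infty,c)|}{\rho},$$
where $|\cdot|$ denotes length. They take values in $[0,1]$. For $S\subseteq P$ and $f:A\to\mathbb R$, put $F_f^\pm(S):=\sum_{x\in S}F_x^\pm(f(x))$.

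> **Algorithm 1:** HALVE$(P,m)$
> 1. Set $S:=P$ and $w:=1$.
> 2. While $|S|>m$: color $S$ with $\pm1$ by the walk in Appendix B, replace $S$ by its smaller color class, and double $w$.
> 3. Return $(S,w)$.

**Lemma 7.** Let $m\le N$. Algorithm 1 runs in $O(|P|L^{d+2})$ time. It returns either $(P,1)$ or a pair with $w\le2|P|/m$. With probability at least $1-e^{-3L}$,
$$\left|F_f^\pm(P)-wF_f^\pm(S)\right|\le O(L^{2d+4})\left(wK+\sqrt{wK\min\{F_f^\pm(P),\,wR\}}\right)\tag{1}$$
for both signs, every $(T,k)$-forest $s$ with $K\le m$, and both $f=s$ and $f=\mathbf 1[s>0]$.

**Overview.** The first term of the minimum is the error of a uniform sample. The second exploits the boxes of the forest. We need both, since a single loss mixes hinges that involve few points with hinges that involve many.

## 4 Coreset Construction

> **Algorithm 2:** FOREST-CORESET$(D,m)$
> 1. Compute $g$ by Lemma 6, and let $r:=y-g$. If $r\equiv0$, return $g$.
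> 2. For $\sigma\in\{\pm1\}$ and integers $0\le i\le2\log_2N$, form the class $P:=\{x\mid\rho_P/2<\sigma r(x)\le\rho_P\}$, where $\rho_P:=2^{-i}\|r\|_\infty$.
> 3. For every nonempty class, compute $(S_P,w_P):=$ HALVE$(P,m)$, with $\rho=\rho_P$.
> 4. Return the coefficients of $g$, the numbers $\rho_P,w_P$, and the pairs $(x,y(x))$ for $x\in S_P$.

**Evaluating the loss.** For $\tau>0$, let $\phi_\tau(t):=\phi(t)$ if $|t|\le\tau$, and $\phi_\tau(t):=\phi(\tau)+\phi'(\tau)(|t|-\tau)$ otherwise. Given a loss $\phi$ and a $(T,k)$-forest $s$, put $\tau_P:=\phi^{-1}\big(\tfrac mK\phi(\rho_P)\big)$ and return
$$\hat\ell_\phi(s):=\sum_{x\in A}\phi\big(g(x)-s(x)\big)+\sum_Pw_P\sum_{x\in S_P}\Big[\phi_{\tau_P}\big(y(x)-s(x)\big)-\phi_{\tau_P}\big(g(x)-s(x)\big)\Big].\tag{2}$$
The function $g-s$ is constant on the cells of a grid with $O(mL^d)$ cuts per axis. So (2) takes $(mL)^{O(1)}$ time, given access to $\phi$, $\phi'$ and $\phi^{-1}$.

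**Some intuition behind (2).** A query may isolate a sampled point and give it a huge value, which the weight $w_P$ would amplify. Replacing $\phi$ by $\phi_{\tau_P}$ limits this effect. The resulting bias is small, because $g(x)$ is a good substitute for $y(x)$ when $s(x)$ is far from both.

**Theorem 8 (Coreset).** Let $1\le m\le N$. Algorithm 2 runs in $O(NL^{d+2})$ time and stores $O(mL^d)$ numbers. With probability at least $1-1/N$,
$$\left|\hat\ell_\phi(s)-\ell_\phi(D,s)\right|\le O(L^{dp+2d+5})\cdot\mathcal E_\phi(m)\cdot\ell_\phi(D,s)$$
holds simultaneously for every $p\ge1$, every loss $\phi$ of growth $p$, all $T,k$ with $Tk\le m$, and every $(T,k)$-forest $s$.

## 5 Lower Bounds

Knowing $T$, $k$ and $\phi$ in advance gains at most polylogarithmic factors.

**Theorem 9 (Lower bound).** Let $\phi$ have growth $p$, let $k\ge4$, and let $m\ge\max\{K,100\}$. Suppose that a randomized algorithm maps every two-valued signal with at most $m$ entries to at most $m/20$ bits, which form a $(T,k,\varepsilon)$-coreset with probability at least $1/2$. Then
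$$\varepsilon=\Omega\!\left(\frac{\mathcal E_\phi(m)}{\log^{h-1}(2m/K)}\right).$$
This holds even if the grid and the two values are given for free.

Replacing all entries by equal-sized boxes transfers the hard instances to larger grids, including cubes.

**Corollary 10 (Optimal size).** Let $\phi$ have growth $p$, let $k\ge4$ and $N\ge\max\{K,100\}$, and let $\varepsilon$ be at most a sufficiently small constant $\varepsilon_0(d,p)$. Over signals with at most $N$ entries, the optimal worst-case size of a $(T,k,\varepsilon)$-coreset is $\min\{N,m_\phi(\varepsilon)\}$, up to a factor of $L^{O(1)}$.

**Proposition 11.** If a loss has no finite growth, then on every grid a $(1,2d+1,1/2)$-coreset needs $\Omega(N)$ bits in the worst case.

**Corollary 12 (Classification).** Let the labels lie in $\{0,1\}$, and let the loss of a forest $s$ be the number of mistakes of $\mathbf 1[s>0]$. For $k,N,\varepsilon$ as in Corollary 10, the optimal coreset size is
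$$\min\{N,\ K^{(h+1)/2}/\varepsilon,\ K/\varepsilon^2\},$$
up to a factor of $L^{O(1)}$.

The construction for Corollary 12 starts from an optimal classifier, so we claim no running time for it.

## 6 Conclusions and Future Work

For $|t|^p$ with $p\ge2$, a coreset for forests pays only for the number of leaves. For $p<2$ and for classification, it must also pay for the crossings between trees. The profile $\mathcal E_\phi$ gives this cost for every symmetric convex loss of finite growth, and one coreset attains it for all of them.

We have not optimized the logarithmic factors or tested the construction experimentally. We leave open their exact order, a deterministic near-linear-time construction, and the optimal size for $k\in\{2,3\}$.

## References

[1] I. Jubran, E. Sanches, I. Newman, D. Feldman. Coresets for decision trees of signals. NeurIPS 2021. arXiv:2110.03195.

[2] G. Rosman, M. Volkov, D. Feldman, J. W. Fisher III, D. Rus. Coresets for $k$-segmentation of streaming data. NIPS 2014.

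[3] A. Gilbert, S. Guha, P. Indyk, Y. Kotidis, S. Muthukrishnan, M. Strauss. Fast, small-space algorithms for approximate histogram maintenance. STOC 2002.

[4] N. Thaper, S. Guha, P. Indyk, N. Koudas. Dynamic multidimensional histograms. SIGMOD 2002.

[5] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.

[6] H. Ta, H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394, 2026.

[7] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC 2011.

[8] V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. STOC 2021.

[9] P. Gopalan, P. Okoroafor, P. Raghavendra, A. Shetty, M. Singhal. Omnipredictors for regression and the approximate rank of convex functions. arXiv:2401.14645, 2024.

[10] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

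[11] R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC 2021.

[12] R. DeVore, G. Lorentz. *Constructive Approximation*, Chapter 2. Springer, 1993.

[13] S. Guha, B. Harb. Approximation algorithms for wavelet transform coding of data streams. IEEE Trans. Inform. Theory, 2008. arXiv:cs/0604097.

[14] R. Dwivedi, L. Mackey. Kernel thinning. COLT 2021.

[15] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 9. Cambridge University Press, 2014.

[16] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang. On sketching quadratic forms. ITCS 2016.

---

## A Error Profile and Bi-criteria Approximation

From now on we drop the subscript $\phi$ from $\ell,\hat\ell,\omega,\mathcal E$.

**Proof of Lemma 5.** Growth and convexity give $\lambda^{1/p}\phi^{-1}(z)\le\phi^{-1}(\lambda z)\le\lambda\phi^{-1}(z)$, which proves Item 1. Item 2 follows from Item 1, $\omega(1)=1$, and the choice $q=K$.

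For Item 3, consider a value $q$ in the supremum that defines $\mathcal E(\lambda m)$. If $q\le m$, Item 1 bounds its term by $\lambda^{-1/p}\mathcal E(m)$. Otherwise $m<q\le R$, so $\mathcal E(m)\ge\sqrt{K/m}$. The term is then at most
$$\sqrt{K/m}\,(q/m)^{-1/2}(\lambda m/q)^{-1/p}\le\lambda^{-1/\max\{p,2\}}\mathcal E(m).\qquad\square$$

**Proof of Lemma 6.** Pad each side of $A$ to the next power of two, and extend $y$ and $s$ by zero. On one axis, the Haar functions are the constant $1$ and, for each dyadic interval of length at least two, the indicator of its left half minus that of its right half. Group them into levels by length, with the constant in its own level.

Their tensor products form an orthogonal basis with $\Lambda\le L^d$ levels. The functions in one level have disjoint supports of equal size, on which they equal $\pm1$. Let $\Pi_j$ be the orthogonal projection onto level $j$. Since $\phi$ is even, Jensen's inequality on each support gives, for every $f$,
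$$\sum_x\phi(\Pi_jf(x))\le\sum_x\phi(f(x)).$$

Let $g_j$ retain the $2^dm$ coefficients of $\Pi_jy$ of largest absolute value, or all of them if there are fewer. Put $g:=\sum_jg_j$. The fast Haar transform and linear-time selection compute $g$ in $O(N)$ time.

The indicator of an interval has at most two nonzero coefficients per level. As $s$ is a combination of $K$ box indicators, $\Pi_js$ has at most $2^dK\leq2^dm$ nonzero coefficients. At all other positions, $\Pi_j(y-s)$ and $\Pi_jy$ have the same coefficients. Hence
$$\sum_x\phi\big((\Pi_jy-g_j)(x)\big)\le\sum_x\phi\big(\Pi_j(y-s)(x)\big)\le\ell(D,s).$$
Growth and convexity give $\phi(t_1+\cdots+t_\Lambda)\le\Lambda^{p-1}\sum_j\phi(t_j)$. Applying this to $y-g=\sum_j(\Pi_jy-g_j)$ yields $\ell(D,g)\le\Lambda^p\ell(D,s)$. $\square$

## B Balanced Sample

The next lemma is the walk of [11], with an analysis that follows [14].

**Lemma 13.** Let $v_1,\dots,v_n$ be vectors, with $n\le N$ and $\|v_i\|^2\le V$. Put $\kappa:=20VL$. There is a one-pass randomized algorithm that outputs numbers $\chi_i$ such that, for every vector $z$,
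$$\mathbb E\exp\Big(\sum_i\chi_i\langle v_i,z\rangle\Big)\le\exp(\kappa\|z\|^2/2).$$
All $\chi_i$ lie in $\{\pm1\}$, except with probability at most $2Ne^{-10L}$.

*Proof.* Let $W_i:=\sum_{j\le i}\chi_jv_j$ and $\theta_i:=\langle W_{i-1},v_i\rangle/\kappa$. If $|\theta_i|\le1$, draw $\chi_i\in\{\pm1\}$ with mean $-\theta_i$. Otherwise set $\chi_i:=-\theta_i$. Hoeffding's lemma gives
$$\mathbb Ee^{\langle W_i,z\rangle}\le e^{\langle v_i,z\rangle^2/2}\,\mathbb Ee^{\langle W_{i-1},z'\rangle},\qquad z':=z-\langle v_i,z\rangle v_i/\kappa.$$
Since $\kappa\ge V$, we have $\kappa\|z'\|^2\le\kappa\|z\|^2-\langle v_i,z\rangle^2$. By induction, $\mathbb Ee^{\langle W_i,z\rangle}\le e^{\kappa\|z\|^2/2}$ for all $i$ and $z$. In particular, $\Pr[|\theta_i|>1]\le2e^{-\kappa/(2V)}$. $\square$

**Proof of Lemma 7.**

**Step (i): Ramps as inner products.** Sort the endpoints of all intervals $I_x$. The ramps are constant to the left and to the right of their range, so we may clip $c$ to that range. Build a balanced binary tree whose leaves are the gaps between consecutive distinct endpoints. The gaps are half-open, except for the last. Each node is an interval $J$ with endpoints $J_0<J_1$.

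Each ramp has at most three affine pieces. So, for each $x$, the range splits into $O(L)$ nodes on which $F_x^\pm$ is affine. Let $\alpha_x^\pm$ be the vector with entries $F_x^\pm(J_0)$ and $F_x^\pm(J_1)$ at coordinates $(J,0)$ and $(J,1)$ for these nodes. Let $\beta(c)$ have entries $\frac{J_1-c}{J_1-J_0}$ and $\frac{c-J_0}{J_1-J_0}$ at coordinates $(J,0)$ and $(J,1)$ for every node $J\ni c$. All other entries are zero. Both vectors have $O(L)$ nonzero entries, all in $[0,1]$, and
$$\langle\alpha_x^\pm,\beta(c)\rangle=F_x^\pm(c).$$

Let $e_x$ and $e_Q$ denote standard basis vectors. Let $\pi_x$ be the sum of $e_Q$ over the at most $L^d$ dyadic boxes $Q\ni x$. Define
$$v_x:=\big(e_x,\ \pi_x\otimes\alpha_x^+,\ \pi_x\otimes\alpha_x^-\big).$$
It has $O(L^{d+1})$ nonzero entries, so we may take $V=O(L^{d+1})$.

Algorithm 1 colors $S$ by applying Lemma 13 to $\{v_x\}_{x\in S}$, and fails if some $\chi_x\notin\{\pm1\}$. Keeping $W_i$ in a search tree costs $O(L^{d+2})$ time per point. Since $|S|$ at least halves in each round, the running time follows. Before the last round we have $m<|S|\le2|P|/w$, where $w$ is the final weight. This gives the bound on $w$.

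Fix $f$ as in the lemma and a sign, which we omit from the notation. There are two vectors $z$ that satisfy $\langle v_x,z\rangle=F_x(f(x))$ for all $x\in S$:

- Put the values $F_x(f(x))$, $x\in S$, in the first component. Then $\|z\|^2\le F_f(S)$.
- Split the boxes of $f$ into $O(RL^d)$ dyadic boxes $Q$, and put $\sum_Qe_Q\otimes\beta(f|_Q)$ in the component of the chosen sign. Then $\|z\|^2=O(RL^{d+1})$.

By Lemma 13, $\sum_{x\in S}\chi_xF_x(f(x))$ is therefore subgaussian with variance parameter
$$O(L^{2d+3})\min\{F_f(S),R\}.\tag{3}$$

**Step (ii): All forests.** Fix $T$ and $k$. There are $N^{O(K)}$ ways to choose the cuts of a forest. For fixed cuts, the quantities
$$s(x)-g(x)-\tfrac iN\big(y(x)-g(x)\big),\qquad x\in P,\ 0\le i\le N,$$
are at most $N(N+1)$ affine functions of at most $K$ leaf values. Any $n$ affine functions on $\mathbb R^K$ have at most $\sum_{i\le K}2^i\binom ni$ sign patterns. So we can choose $N^{O(K)}$ representative forests, one for each choice of cuts and pattern.

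If $s'$ represents $s$, then $|F_x(s(x))-F_x(s'(x))|\le1/N$ for every $x\in P$. The same counting shows that there are $N^{O(K)}$ functions $\mathbf 1[s>0]$, and these represent themselves.

Take a union bound in (3) over the representatives, the two signs, and the at most $N^2$ pairs $(T,k)$. Passing from a representative to $f$ changes both the signed sum and $F_f(S)$ by at most $1$. Hence, except with probability $e^{-5L}$, a given round succeeds and satisfies, for all $f$,
$$\Big|\sum_{x\in S}\chi_xF_x(f(x))\Big|\le\lambda\Big(K+\sqrt{K\min\{F_f(S),R\}}\Big),\tag{4}$$
where $1\le\lambda=O(L^{d+2})$. There are at most $L$ rounds, so (4) holds in all of them with probability at least $1-e^{-3L}$.

**Step (iii): Summing over rounds.** Let $S_t$ be the set after $t$ rounds. Put $\mu_t:=2^tF_f(S_t)$ and $\bar\mu:=\max_t\mu_t$. The left side of (4) equals $|2F_f(S_{t+1})-F_f(S_t)|$, so
$$|\mu_{t+1}-\mu_t|\le\lambda\Big(2^tK+\sqrt{2^tK\min\{\mu_t,2^tR\}}\Big).$$
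Summing the geometric series gives, for every $t$,
$$|\mu_t-\mu_0|\le\lambda\Big(wK+3\sqrt{wK\min\{\bar\mu,wR\}}\Big).\tag{5}$$
Since $3\lambda\sqrt{wK\bar\mu}\le\bar\mu/2+9\lambda^2wK/2$, we obtain $\bar\mu\le2\mu_0+11\lambda^2wK$. Substituting this in (5) proves (1). $\square$

## C Coreset Construction

**Proof of Theorem 8.** There are at most $4L$ classes, and they are disjoint. The size and time bounds follow from Lemmas 6 and 7. With probability at least $1-4Le^{-3L}\ge1-1/N$, inequality (1) holds for all classes. This event does not involve $\phi$, and we assume it from now on. We also assume $r\not\equiv0$, since otherwise (2) is exact.

Fix $\phi$ and $s$, write $\mathcal E:=\mathcal E(m)$, and put
$$u(x):=\max\{|y(x)-s(x)|,|g(x)-s(x)|\},\qquad B:=\sum_{x\in A}\phi(u(x)),\qquad B_P:=\sum_{x\in P}\phi(u(x)).$$
We have $|r|/2\le u\le|y-s|+|r|$. By Lemma 6,
$$B\le2^p\big(\ell(D,s)+\ell(D,g)\big)=O(L^{dp})\,\ell(D,s).$$
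It thus suffices to bound the error of (2) by $O(L^{2d+5})\mathcal EB$. This error has three sources.

**Points in no class.** Such a point has $|r(x)|\le\|r\|_\infty/N^2$. Let $u^*:=\max_xu(x)\ge\|r\|_\infty/2$. Replacing $y(x)$ by $g(x)$ changes the loss by at most
$$|r(x)|\phi'(u^*)\le|r(x)|\,pB/u^*\le2pB/N^2.$$
The total is at most $2pB/N\le2p\mathcal EB$, by Item 2 of Lemma 5.

**Truncation.** Fix a class $P$ with sign $\sigma$, and write $\rho,\tau,S,w$ for its data. The function $\phi-\phi_\tau$ is even and vanishes on $[-\tau,\tau]$. On $[0,\infty)$ its derivative lies between $0$ and $\phi'$. So replacing $\phi$ by $\phi_\tau$ changes $\phi(y(x)-s(x))-\phi(g(x)-s(x))$ by at most
$$\mathbf 1[u(x)>\tau]\,\rho\,\phi'(u(x))\le p\,\frac\rho\tau\,\phi(u(x)).$$
Since $\rho/\tau\le\omega(m/K)\le\mathcal E$, the total over $P$ is at most $p\mathcal EB_P$.

**Sampling.** We now compare the truncated sum over $P$ with the weighted sum over $S$. If $(S,w)=(P,1)$, they agree. Otherwise put $W:=B_P/(m\phi(\rho))$. Every $x\in P$ has $u(x)>\rho/4$, so
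$$w\le2|P|/m\le2\cdot4^pW.$$

Let $\nu$ be the measure on $[0,\infty)$ with $\nu([0,a])=\phi'(a)$. Then $\phi_\tau(t)=\int_{[0,\tau]}(|t|-a)_+\,d\nu(a)$. Hence, for $x\in P$,
$$\phi_\tau(y(x)-s(x))-\phi_\tau(g(x)-s(x))=\sigma\rho\int_{[0,\tau]}\Big[F_x^+(s(x)+a)-F_x^-(s(x)-a)\Big]d\nu(a).$$
The sampling error is therefore at most
$$\rho\int_{[0,\tau]}\sum_\pm\left|F^\pm_{s\pm a}(P)-wF^\pm_{s\pm a}(S)\right|d\nu(a).\tag{6}$$
Both $s+a$ and $s-a$ are $(T,k)$-forests, so (1) applies to the integrand.

Split $[0,\tau]$ into shells $(t/2,t]$ for $t=\tau,\tau/2,\dots$, ending with a shell $[0,t]$ with $\rho\le t<2\rho$. Since $1\le\tau/\rho\le m/K$, there are at most $L$ shells. For a shell with upper end $t$, put
$$q:=m\phi(\rho)/\phi(t)\in[K,m],\qquad q':=\min\{q,R\}.$$

The ramp $F_x^\pm(s(x)\pm a)$ vanishes unless $u(x)>a$. Thus, for $a$ in the shell, every contributing point has $u(x)>t/8$. For the last shell this follows from $u(x)>\rho/4$. Consequently,
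$$F^\pm_{s\pm a}(P)\le8^pB_P/\phi(t)=8^pWq.$$
By (1) and $q'\geq K$, the integrand in (6) is $O(L^{2d+4})W\sqrt{Kq'}$ on this shell. The shell has $\nu$-measure at most $p\phi(t)/t$. Its contribution is therefore $O(L^{2d+4})$ times
$$\frac{\rho\,\phi(t)}{t}\,W\sqrt{Kq'}=B_P\,\frac\rho t\,\frac{\sqrt{Kq'}}q\le B_P\,\frac{\omega(m/q)}q\sqrt{Kq'}\le B_P\,\frac{\omega(m/q')}{q'}\sqrt{Kq'}\le\mathcal EB_P.$$
The first and last inequalities are by Definition 4, and the middle one is by Item 1 of Lemma 5. Summing over shells and classes completes the proof. $\square$

## D Lower Bounds

**The hard grid.** Let $k\ge4$, $m\ge\max\{K,100\}$, $1\le h'\le h$ and $K\le q\le\min\{K^{h'},m\}$. Put
$$b:=1+\lfloor T/h\rfloor(k-3)\in[K/(8d),\,K].$$
A *block* is a grid $[b_1]\times\cdots\times[b_{h'}]$, where $b_1:=b$ and $b_l:=\min\{b,\lfloor(q/K)^{1/(h'-1)}\rfloor\}$ for $2\le l\le h'$. Its other $d-h'$ sides have length one. It has $q_0$ entries, where $q/(8d)^d\le q_0\le q$.

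Place $\lfloor m/q_0\rfloor$ blocks side by side along the first axis. The resulting grid has $n\in[m/2,m]$ entries. A *product set* is a subset $U=U_1\times\cdots\times U_{h'}$ of one block, with arbitrary $U_l\subseteq[b_l]$. We write $z(U):=\sum_{x\in U}z(x)$.

**Observation 14.** A function that equals $f_1(x_1)+\cdots+f_{h'}(x_{h'})$ on one block, and zero elsewhere, is a $(T,k)$-forest.

*Proof.* Each $f_l$ has at most $b-1$ jumps. It is thus a sum of $\lfloor T/h\rfloor$ functions with at most $k-3$ jumps each. Each of these needs $k-2$ leaves on the block, and two more for the rest of the grid. $\square$

The next lemma uses the standard argument for Littlewood's mixed-norm inequality. Hiding independent bits in disjoint dense blocks is also the approach of the lower bounds for cut sketches [16].

**Lemma 15.** Suppose that a randomized algorithm maps every sign vector $z$ on the hard grid to at most $m/20$ bits. Suppose that, with probability at least $1/2$, these bits determine $z(U)$ up to $\pm\eta$ for all product sets $U$. Then $\eta=\Omega(\sqrt{Kq})$.

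*Proof.* Suppose that $z$ and $z'$ differ on at least a quarter of some block. Let $e$ be their difference on that block, with slices $e_1,\dots,e_b$ indexed by the first coordinate. For independent uniform sign vectors $\sigma_2,\dots,\sigma_{h'}$, put
$$Y_i:=\langle e_i,\sigma_2\otimes\cdots\otimes\sigma_{h'}\rangle.$$
When $h'=1$, this means $Y_i=e_i$.

Bonami's lemma [15] states that a polynomial $Y$ of degree at most $d$ in independent uniform signs satisfies $\mathbb EY^4\le9^d(\mathbb EY^2)^2$. By Hölder's inequality, $\mathbb E|Y_i|\ge3^{-d}\|e_i\|_2$. Hence
$$\mathbb E\sum_i|Y_i|\ge3^{-d}\sqrt{b/q_0}\,\|e\|_1\ge3^{-d}\sqrt{bq_0}/2.$$
So some sign vectors satisfy $\langle e,\sigma_1\otimes\cdots\otimes\sigma_{h'}\rangle\ge3^{-d}\sqrt{bq_0}/2$. This tensor is a signed sum of $2^{h'}$ indicators of product sets. One of them has $|z(U)-z'(U)|\ge6^{-d}\sqrt{bq_0}/2$.

Assume that $\eta<6^{-d}\sqrt{bq_0}/4$. Then any two vectors for which the same string is correct differ in fewer than $n/4$ entries. The binary entropy of $1/4$ is below $0.82$, so each string is correct for at most $2^{0.82n}$ vectors.

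Fix the randomness so that the algorithm succeeds on at least half of all vectors. Then $2^{m/20+1+0.82n}\ge2^{n-1}$. This gives $m/20+2\ge0.09m$, which contradicts $m\ge100$. $\square$

For $\rho>0$, define
$$\psi(c):=\tfrac12\big(\phi(c+\rho)-\phi(c-\rho)\big),\qquad Z:=m\phi(\rho),\qquad q(t):=Z/\phi(t).$$
Let $\Delta_tf(c):=f(c+t)-f(c)$, and put $\delta_j(t):=|\Delta_t^j\psi(0)|/t$.

**Lemma 16.** Assume the hypothesis of Theorem 9. Let $1\le h'\le h$, and let $\rho,t>0$ satisfy $K\le q(t)\le\min\{K^{h'},m\}$. Then, for $h'\le j\le2h$,
$$\delta_j(t)=O(\varepsilon)\sqrt{\frac ZK}\cdot\frac{\sqrt{\phi(t)}}t.$$

*Proof.* Use the hard grid with $q=q(t)$, and the labels $y=\rho z$. For every query $s$,
$$\ell(D,s)=\sum_x\tfrac12\big(\phi(s(x)+\rho)+\phi(s(x)-\rho)\big)-\sum_xz(x)\psi(s(x)).$$
The first sum does not depend on $z$.

Fix a product set $U$. For $I\subseteq[h']$ and an integer $0\le i\le j-h'$, let
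$$s_{i,I}(x):=it+t\sum_{l\in I}\mathbf 1[x_l\in U_l]$$
on the block of $U$, and zero elsewhere. This is a forest by Observation 14. Since $q\le m$, we have $t\ge\rho$, and so
$$\ell(D,s_{i,I})\le m\phi(\rho)+q\,\phi((2h+1)t)=O(Z).$$
The coreset therefore gives $\sum_xz(x)\psi(s_{i,I}(x))$ up to $\pm O(\varepsilon Z)$.

At every $x$,
$$\sum_{I\subseteq[h']}(-1)^{h'-|I|}\psi(s_{i,I}(x))=\Delta_t^{h'}\psi(it)\cdot\mathbf 1[x\in U].$$
Indeed, the terms cancel in pairs unless $x\in U$. Moreover,
$$\Delta_t^j\psi(0)=\sum_{i=0}^{j-h'}(-1)^{j-h'-i}\binom{j-h'}i\Delta_t^{h'}\psi(it).$$
So the coreset gives $\Delta_t^j\psi(0)\cdot z(U)$ up to $\pm O(\varepsilon Z)$, for all $U$.

If $\delta_j(t)=0$ there is nothing to prove. Otherwise Lemma 15 yields $t\,\delta_j(t)\sqrt{Kq(t)}=O(\varepsilon Z)$, which is the claim. $\square$

**Proof of Theorem 9.**

**Choosing the scales.** For a given $\rho$, let
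$$G(t):=\sqrt{\frac K{q(t)}}\cdot\frac\rho t=\rho\sqrt{\frac KZ}\cdot\frac{\sqrt{\phi(t)}}t.$$
By Definition 4, we can choose $\rho$ and $t^*$ with $K\le q(t^*)\le\min\{R,m\}$ and $G(t^*)\ge\mathcal E(m)/2$.

Define $t_0$ by $q(t_0)=K$, and let $t_l:=2^{-l}t_0$. Among the scales $t_l\ge t^*$, let $t_a$ maximize $G$. One of these scales lies in $[t^*,2t^*)$, so $G(t_a)\ge\mathcal E(m)/4$. For $0\le l\le a$, convexity gives $2^lK\le q(t_l)\le\min\{R,m\}$. In particular, $a\le\log_2(m/K)$.

Put $H:=\sqrt{Z/K}\cdot\sqrt{\phi(t_a)}/t_a$. The scale $t_a$ also maximizes $\sqrt{\phi(t_l)}/t_l$. Hence Lemma 16, with $h'=h$ and with $h'=1$ respectively, gives
$$\delta_j(t_l)=O(\varepsilon H)\quad\text{for }h\le j\le2h,\ 0\le l\le a,\tag{7}$$
$$\delta_j(t_0)=O(\varepsilon H)\quad\text{for }1\le j\le2h.\tag{8}$$

**Lowering the order.** The operator identity $\Delta_{2t}=\Delta_t(2+\Delta_t)$ implies
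$$\Delta_t^j=2^{-j}\Delta_{2t}^j-\sum_{i=1}^j\binom ji2^{-i}\Delta_t^{j+i}.$$
Apply this to $\psi$ at $0$ with $t=t_l$, and divide by $t_l$. For $j,l\geq1$ we get
$$\delta_j(t_l)\le\delta_j(t_{l-1})+2^j\max_{j<i\le2j}\delta_i(t_l).$$
Let $\delta_j^*:=\max_{0\le l\le a}\delta_j(t_l)$. Summing over $l$ gives
$$\delta_j^*\le\delta_j(t_0)+a\,2^j\max_{j<i\le2j}\delta_i^*.$$
By (7), (8) and downward induction on $j$, we have $\delta_j^*=O\big((a+1)^{h-j}\varepsilon H\big)$ for $1\le j\le h$.

**The first difference is large.** Since $t_a\ge\rho$ and $\psi(0)=0$, convexity gives
$$\delta_1(t_a)=\frac{\psi(t_a)}{t_a}\ge\frac{\phi(t_a+\rho)-\phi(t_a)}{2t_a}\ge\frac{\rho\,\phi(t_a)}{2t_a^2}=\frac{G(t_a)H}2.$$
Comparing the two bounds gives $(a+1)^{h-1}\varepsilon=\Omega(G(t_a))=\Omega(\mathcal E(m))$. $\square$

**Proof of Corollary 10.** Let $c$ be a sufficiently large constant. For the upper bound, run Algorithm 2 with $m=\lceil L^cm_\phi(\varepsilon)\rceil$, or store the signal if it has fewer than $m$ entries. By Item 3 of Lemma 5, the error in Theorem 8 is at most $\varepsilon$.

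For the lower bound, let $m^*:=\min\{N,m_\phi(\varepsilon)\}$ and $m_0:=\max\{K,100\}$. Since $\mathcal E(m_0)\ge1/100$ and $\varepsilon\le\varepsilon_0$, Theorem 9 shows that more than $m_0/20$ bits are needed. This suffices if $m^*\le2L^cm_0$.

Otherwise take $m:=\lfloor(m^*-1)/L^c\rfloor\ge m_0$. We have $\mathcal E(m^*-1)>\varepsilon$, so Lemma 5 gives $\mathcal E(m)>L^{c/\max\{p,2\}}\varepsilon$. By Theorem 9, more than $m/20$ bits are needed. $\square$

**The table in Section 1.3.** For $\phi(t)=|t|^p$, the term of $q$ in Definition 4 is $\sqrt K\,q^{1/p-1/2}m^{-1/p}$. It is largest at $q=K$ for $p\ge2$, and at $q=\min\{R,m\}$ for $p\le2$. Solving for $m$ gives the entries. The Huber loss has growth $2$ and is quadratic near zero, so it has $\omega(M)=M^{-1/2}$.

**Proof of Proposition 11.** Suppose that $\phi(2t)\le C\phi(t)$ for all $t$. Then $t\phi'(t)\le C\phi(t)$ by convexity, and integration shows that $\phi$ has growth $C$. Hence a loss without finite growth has some $\rho$ with $\phi(2\rho)>3N\phi(\rho)$.

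Take labels in $\{\pm\rho\}$. The function that equals $-\rho$ at an entry $x$ and zero elsewhere is a $(2d+1)$-tree. Its loss is at least $\phi(2\rho)$ if $y(x)=\rho$, and at most $N\phi(\rho)$ otherwise. A coreset with error $1/2$ distinguishes these cases, so it determines all $N$ labels. $\square$

**Proof of Corollary 12.** For the upper bound, let $g=\mathbf 1[s^*>0]$ minimize the number of mistakes over $(T,k)$-forests $s^*$. It is one of $N^{O(K)}$ functions, so it takes $O(KL)$ bits to store. Let $K\le m\le N$, and apply Algorithm 1 with $\rho=1$ to the two sets $P_\sigma:=\{x\mid y(x)-g(x)=\sigma\}$, $\sigma=\pm1$.

The number of mistakes of $f=\mathbf 1[s>0]$ equals
$$\sum_x|g(x)-f(x)|+\sum_{\sigma=\pm1}\sigma\big(F_f^+(P_\sigma)-F_f^-(P_\sigma)\big).$$
By the optimality of $g$, it is at least $|P_1|+|P_{-1}|$. So, by (1), replacing each $P_\sigma$ by its weighted sample has relative error
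$$O(L^{2d+4})\sqrt{K\min\{m,R\}}\big/m.$$

For the lower bound, use the hard grid with $h'=h$ and $q=\min\{R,m\}$, and the labels $y=(1+z)/2$. For a product set $U$, let $s:=\sum_{l\le h}\mathbf 1[x_l\in U_l]-h+\frac12$ on its block, and zero elsewhere. This is a forest by Observation 14, and $\mathbf 1[s>0]$ is the indicator of $U$.

The loss of the zero forest minus the loss of $s$ equals $z(U)$. A coreset thus gives $z(U)$ up to $\pm2\varepsilon m$. If it has at most $m/20$ bits, Lemma 15 gives $\varepsilon=\Omega\big(\sqrt{K\min\{m,R\}}/m\big)$. Solving both bounds for $m$ proves the claim. $\square$
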